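# Growth curves: minimax rates for the second stage when each individual has its own design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage model of Boularan, Ferré and Vieu, each trajectory is the sum of a common curve and an individual curve. We ask how well the individual curves can be estimated when the common curve is too rough to be removed accurately. Each of $J$ individuals is measured at about $n$ Poisson design points, with its own unknown intensity, assumed only to be bounded above and below. The common curve has Hölder exponent $\beta\le1$, and the individual curves have any Hölder smoothness.

We find the minimax integrated squared error up to constants, for all $n\ge1$ and $J\ge2$, both on average over the individuals and for the worst individual. The first can be polynomially smaller than the second. For twice differentiable individual curves of one variable and $J\asymp n^{4/5}$, the rate $n^{-4/5}$ is attainable for every individual if and only if $\beta\ge2/9$, and on average if and only if $\beta\ge2/13$.

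*AMS Subject Classification:* Primary 62G08; secondary 62C20, 62R10

*Key words:* Growth curves; minimax rate; nonparametric mixed effects model; two-stage procedure; unbalanced design

## 1. Introduction

Repeated measurements on $J$ individuals are often analysed by splitting each trajectory into a shared part and a personal one. Boularan et al. (1994) proposed the nonparametric model

$$Y^j=m_1(T)+m_2^j(T)+\text{error},\tag{1.1}$$

where the $m_2^j$ are centred random curves. They smooth the pooled data to estimate $m_1$, and then smooth the residuals of each individual. The curves from this second stage are the ones they use to find groups and atypical children. With about $n$ measurements per individual and twice differentiable curves, they obtain the squared error $n^{-4/5}$ for $m_2^j$. Their proof shows that the error of the first stage is negligible.

A stated advantage of (1.1) is that the individuals may be measured at different ages. The theory, however, uses a single design density. In that case one smoother, applied to every individual, distorts $m_1$ in the same way for all of them, and centring removes the distortion. This fails when each individual has its own design. An individual who tends to be measured where $m_1$ is locally high then looks like one with a large $m_2^j$. How rough may $m_1$ be, and how many individuals are needed, for the second stage to keep its rate?

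The answer depends on whether we want to estimate all the individuals well, or most of them. Let $T$ have dimension $d$, let $m_1$ have smoothness $\beta\le1$ and the $m_2^j$ smoothness $\gamma$, and put

$$p=d/\beta,\qquad q=d/\gamma,\qquad N=nJ.$$

For Poisson designs with arbitrary intensities of order $n$, we prove that the minimax risk for the worst individual is of order

$$n^{-2/(2+q)}+J^{-1}+(n^2J)^{-2/(2+p+q)},\tag{1.2}$$

while the minimax risk averaged over the individuals is of order

$$n^{-2/(2+q)}+J^{-1}+(n^2J)^{-2/(p+q)}.\tag{1.3}$$

We also solve both problems for fixed curves $m_2^j$ that sum to zero.

The gain in (1.3) has a simple source. The bias for individual $j$ is the correlation of its design with the unresolved part of $m_1$. All $J$ biases come from one function, so they lie near a subspace of low dimension. This subspace can be learned from the measurement times alone, and the noisy corrections that remove the bias are needed only there.

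Minimax theory for (1.1) has dealt mainly with other targets. Cai and Yuan (2011) treat the common curve. Horiguchi et al. (2023) treat the whole curve $m_1+m_2^j$ in a white noise model, where the rate contains the first-stage term $N^{-2/(2+p)}$.

For $J=2$ and fixed curves, our problem is that of estimating a heterogeneous treatment effect. Gao and Han (2020) found its $L_1$ rate up to logarithms, for $\beta\le\gamma\le1$ and a bounded ratio of the two densities. We recover their exponents and claim no novelty for them. A term with exponent governed by $p+q$ occurs in their formula, but it matters there only when the noise vanishes. Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026) develop the two-sample theory for smooth propensity scores, global losses and rough designs. Kramer et al. (2026) consider many treatments, with risks expressed through the errors of given nuisance estimates. For bounded $J$, the average and worst-individual risks have the same order. To our knowledge, their dependence on $J$ and the gap between them are new.

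Several of our tools are borrowed. Differences of close observations are used by Yatchew (1997), Gao and Han (2020) and Shen et al. (2020). We estimate a matrix by truncating in each direction, in the spirit of Catoni and Giulini (2017). The lower bounds combine the mixtures of Robins et al. (2009), localized as in Kennedy et al. (2024), with moment matching as in Wang et al. (2008) and Shen et al. (2020).

The estimates are defined in Section 2 and the results are stated in Section 3. Section 4 works out the case of twice differentiable growth curves. The proofs are in Section 5.

## 2. The estimates

Individual $j$ is measured at the points $t_i^j$ of a Poisson process on $[0,1]^d$ with intensity $nf_j$. These processes are independent, and we observe

$$Y_i^j=m_1(t_i^j)+m_2^j(t_i^j)+\varepsilon_i^j .\tag{2.1}$$

The $f_j$ are unknown measurable functions with

$$\kappa^{-1}\le f_j\le\kappa\quad\text{for a given }\kappa>1.\tag{2.2}$$

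The estimates depend on a target accuracy $\eta\in(0,1]$ with $n\eta^{2+q}\ge1$. Put $h=1/\lceil\eta^{-1/\gamma}\rceil$ and $\nu=nh^d$, so that $\nu\ge2^{-d}\eta^{-2}$. We divide $[0,1]^d$ into cubes of side $h$, called windows, and treat each window separately. After rescaling the window to the unit cube, the intensities are $\nu f_j$.

For arrays $g=(g_1,\dots,g_J)$ of functions on this cube, put

$$\langle g,g'\rangle=\frac1J\sum_j\int g_jg_j',$$

with norm $\|g\|$. Let $H$ be the space of arrays of polynomials of degree less than $\gamma$ that sum to zero. An observation is written $z=(j,t,y)$, and $g(z)$ means $g_j(t)$. For two observations, put $\partial g=g(z)-g(z')$ and $\partial y=y-y'$.

**Cells.** Let $K$ be the smallest of $1,2^d,2^{2d},\dots$ that is at least $\max(\nu J,h^d\eta^{-p})$. If $p\le2$, put $k_0=0$. Otherwise let $k_0$ be the largest integer with

$$2^{k_0d}\le\min\{J,K/(\nu J)\}.$$

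For $0\le k\le k_0$, put

$$K_k=2^{-kd}K,\qquad a_k=2^{k\beta}\eta,\qquad \tau_k^2=K_k/(\nu^2J).$$

Since $K_k\ge\nu J>2^{-d}$, the unit cube splits into $K_k$ equal dyadic cubes, the cells of level $k$. Level $0$ is the finest.

From a subsample that retains each observation with probability $\pi$, define

$$U_k[F]=\frac{K_k}{(\pi\nu J)^2}\sum F(z,z'),$$

where the sum is over ordered pairs of distinct observations in the same cell of level $k$. Define an operator $\hat A_k$ on $H$ and a vector $\hat y_k\in H$ by

$$\langle\hat A_kv,u\rangle=\tfrac12U_k[\partial v\,\partial u],\qquad \langle\hat y_k,u\rangle=\tfrac12U_k[\partial y\,\partial u].$$

Solving $\hat A_k\theta=\hat y_k$ is least squares on differences. Roughly, its bias is $a_k$ and its noise is $\tau_k$. We shall use finer and finer levels on smaller and smaller subspaces.

**Two devices.** To invert operators stably, fix a smooth, compactly supported function $\psi$ with $\psi(x)=1/x$ on $[\kappa^{-2},\kappa^2]$.

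Next, let $X_1,X_2,\dots$ be finitely many symmetric operators on a Euclidean space of dimension $r$, and let $V>0$. Take a $1/4$-net of the unit sphere with at most $9^r$ points. For $u$ in the net, let $Z(u)$ be the sum of the numbers $\langle X_lu,u\rangle$, each clipped at $\pm\sqrt{V/r}$. The *truncated sum with parameter $V$* is a symmetric operator $G$ that minimizes $\max_u|\langle Gu,u\rangle-Z(u)|$ over the net.

**The iteration.** Put $\sigma=\beta+d/2$. Thus $2\beta<\sigma<d$ whenever $k_0\ge1$. Set

$$\pi_{k_0}=\frac1{10},\quad r_{k_0}=\dim H,\qquad \pi_k=\frac1{10(k+1)^2},\quad r_k=\lfloor2^{k\sigma}\rfloor\quad(k<k_0).$$

Allocate the observations independently to disjoint subsamples: three with probability $\pi_k$ for each $k$, and a last one with probability $1/10$. These probabilities sum to less than one. Given the curves, the subsamples are independent.

Start from $\hat\theta^{(k_0+1)}=0$ and $S_{k_0}=H$. Write $\Pi_k$ for the orthogonal projection on $S_k$. For $k=k_0,\dots,0$, do the following.

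1. Compute $\hat A_k$ from the first subsample of step $k$, call it $\hat A_k'$, and put $B_k=\psi(\hat A_k')$.

2. From the second subsample, compute
$$\hat\theta^{(k)}=\hat\theta^{(k+1)}+\Pi_kB_k\big(\hat y_k-\hat A_k\hat\theta^{(k+1)}\big).\tag{2.3}$$

3. If $k\ge1$, use the third subsample. For $0\le i\le k$, the quadratic form $u\mapsto U_i[(B_ku)(z)(B_ku)(z')]$ on $S_k$ is a sum over cells. Let $\hat G_{ki}$ be its truncated sum with parameter $C_0\tau_i^2/(\pi_k^2J)$, where $C_0$ is a large enough constant. Put
$$\hat\Gamma_k=\sum_{i=0}^k(i+1)^2a_i^2\hat G_{ki}.$$
Let $S_{k-1}\subset S_k$ be spanned by eigenvectors for the $\min(r_{k-1},\dim S_k)$ largest eigenvalues of $\hat\Gamma_k$.

On the window, our first estimate is $\hat m_2^j=\hat\theta^{(0)}_j$.

Our second estimate refits individual $j$ with the last subsample. On the polynomials of degree less than $\gamma$, with the $L_2$ inner product $(\cdot,\cdot)$, define

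$$(\hat A^jv,u)=J\,U_0[1_j(z)u(t)v(t)],\qquad (\hat y^j,u)=J\,U_0\big[1_j(z)u(t)\{y-y'+\hat\theta^{(0)}(z')\}\big],$$

where $1_j(z)$ indicates that $z$ belongs to individual $j$. Put $\tilde m_2^j=\psi(\hat A^j)\hat y^j$.

## 3. Asymptotic properties

Let $\Sigma(s)$ be the unit Hölder ball. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $1$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $1$. We assume

$$m_1\in\Sigma(\beta),\qquad m_2^j\in\Sigma(\gamma),\qquad 0<\beta\le1,\quad\gamma>0.\tag{3.1}$$

Given the curves and the times, the errors are independent, the law of each depends only on its individual and its time, and

$$\text{each error has mean }0\text{ and variance at most }1.\tag{3.2}$$

Throughout, $n\ge1$ and $J\ge2$. The constants $c$, $C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $d,\beta,\gamma,\kappa$.

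**Theorem 1.** *Assume (2.1), (2.2), (3.1) and (3.2), with nonrandom curves, and put $\bar m_2=J^{-1}\sum_jm_2^j$.*

(i) *If $\eta\in(0,1]$ satisfies*

$$n\eta^{2+q}\ge1,\qquad n^2J^2\eta^{2+p+q}\ge1,\qquad n^2J\eta^{p+q}\ge1,\tag{3.3}$$

*then*

$$\frac1J\sum_jE\int(\hat m_2^j-m_2^j+\bar m_2)^2\le C\eta^2 .$$

(ii) *If in addition $n^2J\eta^{2+p+q}\ge1$, then for every $j$*

$$E\int(\tilde m_2^j-m_2^j+\bar m_2)^2\le C\eta^2 .$$

These bounds cannot be improved. Define

$$R_{\rm av}=\inf\sup\frac1J\sum_jE\int(\check m_2^j-m_2^j)^2,\qquad R_{\max}=\inf\sup\max_jE\int(\check m_2^j-m_2^j)^2 .$$

The infima are over all estimates $\check m_2^j$. The suprema are over all models that satisfy (2.1), (2.2), (3.1), (3.2) and the identifying condition of the theorem concerned.

**Theorem 2.** *Suppose that the $m_2^j$ are independent copies of a centred random curve of unknown law, independent of the times. Then*

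(i) $R_{\rm av}\asymp n^{-2/(2+q)}+J^{-1}+(n^2J)^{-2/(p+q)}$;

(ii) $R_{\max}\asymp n^{-2/(2+q)}+J^{-1}+(n^2J)^{-2/(2+p+q)}$.

**Theorem 3.** *Suppose that the $m_2^j$ are nonrandom and sum to zero. Then*

(i) $R_{\rm av}\asymp n^{-2/(2+q)}+(n^2J^2)^{-2/(2+p+q)}+(n^2J)^{-2/(p+q)}$;

(ii) $R_{\max}\asymp n^{-2/(2+q)}+(n^2J)^{-2/(2+p+q)}$.

The first term in each formula is the rate when $m_1$ is known. The lower bounds hold even if the errors are known to be standard Gaussian and the pooled design is known to be uniform.

The last term of $R_{\rm av}$ has a direct meaning. Within one window, an individual has about $n^2J\eta^{p+q}$ close pairs, that is, pairs formed by one of its measurements and any other within distance $\eta^{1/\beta}$. For one specified individual we need $\eta^{-2}$ such pairs, to average out the noise. By Theorem 2(i), a bounded number of pairs per individual is enough on average, once $J\ge\eta^{-2}$ and $n\eta^{2+q}\ge1$. Yet each pair carries noise of order one.

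**Remark 1.** The same rates hold when each individual has exactly $n$ independent times with a density satisfying (2.2), provided that $n\to\infty$ and $\log J=o(n)$. For the upper bounds, retain a Poisson number of measurements with mean $n/2$. For the lower bounds, use the Poisson model with $(n,\kappa)$ replaced by $(2\sqrt\kappa\,n,\sqrt\kappa)$, and retain $n$ measurements per individual. Each reduction fails with probability at most $Je^{-cn}$. This is negligible, since the estimates may be clipped to $[-1,1]$.

**Remark 2.** If $p\le2+q$, all terms containing $p$ are dominated by the first term. So the restriction $\beta\le1$ loses nothing when $d\le2+d/\gamma$, and in particular when $T$ is time. We do not treat $\beta>1$ in higher dimensions. Our estimates also use $\beta,\gamma,\kappa$, and the truncated sums use nets of exponential size. We make no claim about adaptation or computing time.

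## 4. An illustration

Take $d=1$ and $\gamma=2$, as for the growth curves of Boularan et al. (1994). The target rate is $n^{-4/5}$ and $p=1/\beta$. With random individual curves, $J\gtrsim n^{4/5}$ is always necessary.

The table gives the further requirement in three cases. The first row is the requirement for the first-stage error itself to be $O(n^{-4/5})$, which comes from the bound $N^{-2/(2+p)}$ of Stone (1982). The other rows are necessary and sufficient by Theorem 2.

| Accuracy $n^{-4/5}$ for | Number of individuals | Condition when $J\asymp n^{4/5}$ |
|---|---|---|
| the common curve | $J\gtrsim n^{(2p-1)/5}$ | $\beta\ge2/5$ |
| every individual curve | $J\gtrsim n^{(2p-5)/5}$ | $\beta\ge2/9$ |
| the individual curves on average | $J\gtrsim n^{(2p-9)/5}$ | $\beta\ge2/13$ |

Each row lowers the requirement by a factor $n^{4/5}$. The last column uses the number of individuals suggested in Remark 1 of Boularan et al. (1994). With that number and $\beta=1/6$, the common curve cannot be estimated faster than $n^{-9/20}$, while

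$$R_{\max}\asymp n^{-56/85},\qquad R_{\rm av}\asymp n^{-4/5}.$$

For fixed curves and $2/13\le\beta<2/5$, Theorem 3 requires $J\gtrsim n^{(2p-5)/5}$ for every individual, and only the square root of this number on average.

The gap also occurs for Lipschitz common curves when $T$ is a vector, for instance when the individuals are hospitals and $T$ describes a patient. For $d=12$, $\beta=1$ and $\gamma=2$, the target rate is $n^{-1/4}$. The three requirements of the table become $J\gtrsim n^{3/4}$, $n^{1/2}$ and $n^{1/4}$.

## 5. Proofs of theorems

### Preliminaries for Theorem 1

Fix a window. Let $\mathcal T_j$ be the Taylor polynomial of $m_2^j$ at its centre, of degree $\lceil\gamma\rceil-1$, and let $\bar{\mathcal T}$ be the average of these polynomials. Let $P_k$ denote averaging over the cells of level $k$. Put

$$\theta_j=\mathcal T_j-\bar{\mathcal T},\qquad m=P_0(m_1+\bar{\mathcal T}),\qquad \rho_j=m_1+m_2^j-\theta_j-m .$$

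In the original units, a cell of level $k$ has side at most $2^k\eta^{1/\beta}$, and $m_1+\bar{\mathcal T}$ is $\beta$-Hölder with constant $C$. Hence $\theta\in H$, the functions $\theta_j$ and $m$ are bounded by $C$, and

$$|\theta_j-m_2^j+\bar m_2|\le C\eta,\qquad|\rho_j|\le C\eta,\qquad|m-P_km|\le Ca_k .\tag{5.1}$$

It is therefore enough to estimate $\theta$ on each rescaled window. We identify $m$ with the array $(m,\dots,m)$.

Put $Mg=J^{-1}\sum_jf_jg_j$ and $\bar f=M1$. Norms on polynomials of bounded degree are equivalent. So, for $u\in H$ and all $t$,

$$u_j(t)^2\le CJ\|u\|^2,\qquad (Mu)(t)^2\le\kappa M(u^2)(t)\le C\|u\|^2 .\tag{5.2}$$

Consequently, when $u$ runs through an orthonormal basis of $H$,

$$\sum_uu_j(t)^2\le CJ,\qquad\sum_u(Mu)(t)^2\le C.\tag{5.3}$$

A subsample is a Poisson process with intensity $\pi\nu J\mu$, where $\mu$ is $J^{-1}f_j(t)\,dt$ times the law of $y$ given $(j,t)$. Let $I_k[F]$ be $K_k$ times the integral of $F$ with respect to $\mu\otimes\mu$, over pairs in the same cell of level $k$. Then $I_k[g(z)g'(z')]=\int P_kMg\,P_kMg'$, and we define

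$$L_k(g,g')=\tfrac12I_k[\partial g\,\partial g']=\int\big\{P_kM(gg')\,P_k\bar f-P_kMg\,P_kMg'\big\}.\tag{5.4}$$

We have $0\le L_k(g,g)\le\kappa^2\|g\|^2$. Also, $L_k(g,g)$ increases with the $f_j$, and it equals $\|g\|^2$ when $g\in H$ and all $f_j=1$. Thus the operator $A_k$ that represents $L_k$ on $H$ has its spectrum in $[\kappa^{-2},\kappa^2]$.

For any array $g$, define $T_kg\in H$ by $L_k(T_kg,u)=L_k(g,u)$ for all $u\in H$. Then $\|T_kg\|\le C\|g\|$.

**Lemma 1.** *We have $EU_k[F]=I_k[F]$. The contributions of the cells to $U_k[F]$ are independent, and their second moments sum to at most $C\tau_k^2I_k[F^2]/(\pi^2J)$. Moreover, with $\zeta_k=\hat y_k-\hat A_k\theta-A_kT_k(m+\rho)$, we have for fixed $u,v\in H$*

$$E\|(\hat A_k-A_k)v\|^2\le C\frac{\tau_k^2}{\pi^2}\|v\|^2,\qquad E\langle\zeta_k,u\rangle^2\le C\frac{\tau_k^2}{\pi^2J}\|u\|^2.\tag{5.5}$$

*Proof.* The mean follows from the Mecke formula for Poisson processes (Last and Penrose, 2017, Chapter 4). The number $X$ of points in a cell is Poisson with mean at most $\kappa$, since $K_k\ge\nu J$. For one cell, Cauchy–Schwarz and the Mecke formula give

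$$E\Big(\sum F\Big)^2\le E\Big\{X(X-1)\sum F^2\Big\}=E\{(X+2)(X+1)\}\,(\pi\nu J)^2\iint F^2\,d\mu\,d\mu .$$

Summing over cells proves the moment bound.

For the first part of (5.5), take $F=\partial v\,\partial u$, sum over an orthonormal basis, and use (5.3). For the second, take $F=(\partial y-\partial\theta)\partial u$. The factor $\partial y-\partial\theta$ has conditional mean $\partial(m+\rho)$ and a bounded conditional second moment. ∎

**Lemma 2.** (a) *Let $A$ be symmetric with spectrum in $[\kappa^{-2},\kappa^2]$. Let $\hat A$ be random and symmetric, with $E\|(\hat A-A)v\|^2\le\tau^2\|v\|^2$ for each fixed $v$. Then $E\|(\psi(\hat A)A-I)v\|^2\le C\tau^2\|v\|^2$.*

(b) *Let $X_l$ be independent symmetric operators in dimension $r$, with $\sum_lE\langle X_lu,u\rangle^2\le V$ for all unit $u$. Their truncated sum $G$ satisfies $E\|G-\sum_lEX_l\|_{\rm op}\le C\sqrt{Vr}$.*

*Proof.* (a) Write $\psi(x)=\int\hat\psi(s)e^{\mathrm isx}ds$ and use

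$$e^{\mathrm is\hat A}-e^{\mathrm isA}=\mathrm i\int_0^se^{\mathrm i(s-x)\hat A}(\hat A-A)e^{\mathrm ixA}\,dx .$$

The exponentials are unitary, and $e^{\mathrm ixA}$ is not random. By Minkowski's inequality, the root mean square norm of $(\psi(\hat A)-\psi(A))Av$ is at most $\tau\|Av\|\int|s\hat\psi(s)|ds$. Finally, $\psi(A)A=I$.

(b) Clipping at $b=\sqrt{V/r}$ changes the mean of the sum by at most $V/b$. Bernstein's inequality and a union bound over the net give

$$E\max_u|Z(u)-EZ(u)|\le C(\sqrt{Vr}+br).$$

The norm of a symmetric operator is at most twice the maximum modulus of its quadratic form on the net. With $G_*=\sum_lEX_l$, the minimizing property of $G$ therefore gives $\|G-G_*\|_{\rm op}\le4\max_u|Z(u)-\langle G_*u,u\rangle|$. ∎

The next lemma describes the two sources of bias. Part (b) prevents the approximation error from accumulating over the levels.

**Lemma 3.** (a) *For $u\in H$, we have $|L_k(m,u)|\le C\sum_{i=0}^ka_i\|P_iMu\|_{L_2}$.*

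(b) *The vectors $x_k=T_k\rho$ satisfy $\|x_k\|\le C\eta$ and $\sum_{k<k_0}\|x_k-x_{k+1}\|\le C\eta$.*

*Proof.* (a) By (5.4), $L_k(m,u)=\int Mu\,\{mP_k\bar f-P_k(m\bar f)\}$. Since $m=P_0m$, the function in braces equals

$$\sum_{i<k}(P_im-P_{i+1}m)P_k\bar f-P_k\{(m-P_km)\bar f\}.$$

By (5.1), the $i$th term is bounded by $Ca_i$, and it is constant on the cells of level $i$. The last term has the same properties with $i=k$.

(b) The first bound follows from (5.1). We next show that each entry $x_{k,j}$ is $O(\eta)$. Put $g=x_k-\rho$ and $s=\|x_{k,j}\|_{L_2}$. Let $v$ be the array with entry $x_{k,j}$ in place $j$ and zeros elsewhere. Let $w$ be the array with all entries equal to $x_{k,j}/J$. Since $v-w\in H$,

$$JL_k(g,v)=JL_k(g,w)\le C\eta s .$$

On the other hand, $\|Mg\|_{L_2}\le C\eta$, so

$$JL_k(g,v)=\int f_jx_{k,j}\{(x_{k,j}-\rho_j)P_k\bar f-P_kMg\}\ge\kappa^{-2}s^2-C\eta s .$$

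Thus $s\le C\eta$, and all coefficients of $x_{k,j}$ are $O(\eta)$.

The operators $\Delta_k=P_k-P_{k+1}$ are mutually orthogonal projections. Put

$$v_k^2=\frac1J\sum_j\sum_{|\alpha|<2\gamma}\Big\{\|\Delta_k(f_jt^\alpha)\|_{L_2}^2+\eta^{-2}\|\Delta_k(f_j\rho_jt^\alpha)\|_{L_2}^2\Big\}.$$

Bessel's inequality gives $\sum_kv_k^2\le C$. Now take $g=\rho-x_{k+1}$ and $u=x_k-x_{k+1}$. Then

$$L_k(u,u)=L_k(g,u)-L_{k+1}(g,u)=\int\{\Delta_kM(gu)\,\Delta_k\bar f-\Delta_kMg\,\Delta_kMu\}.$$

Expand the polynomials and apply Cauchy–Schwarz over $j$. The four factors have $L_2$ norms at most $C\eta v_k\|u\|$, $v_k$, $C\eta v_k$ and $Cv_k\|u\|$, respectively. Hence $\|u\|\le C\eta v_k^2$, and we sum over $k$. ∎

**Lemma 4.** *Under (3.3),*

$$\tau_0^2\le C\min(1,J\eta^2),\qquad\tau_{k_0}^2\le C\eta^2,\qquad\sum_{i=0}^{k_0}(i+1)^2a_i^2\tau_i\le C\eta^2 .$$

*Proof.* The definition of $K$ gives

$$\tau_0^2\le C\max\{\eta^2,(n^2J\eta^{p+q})^{-1}\},\tag{5.6}$$

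which proves the first bound.

If $p\le2$, then $\eta^{-p}\le C\nu$, so $K\le C\nu J$ and $\tau_0^2\le C/\nu$. If $p>2$, the maximality of $k_0$ gives $\tau_{k_0}^2\le C\max(\tau_0^2/J,1/\nu)$. This proves the second bound.

We have $a_i^2\tau_i=\eta^2\tau_02^{i(2\beta-d/2)}$, which gives the third bound if $k_0=0$ or $p>4$. In the remaining case $K\ge2^d\nu J$, and the minimality of $K$ forces $K\le2^d\eta^{-p}$. Then $a_i^2\le CK_i^{-2/p}\le CK_i^{-1/2}$. Since $J\ge2^{id}$,

$$a_i^2\tau_i\le C/(\nu\sqrt J)\le C\eta^22^{-id/2}.\qquad∎$$

### Proof of Theorem 1(i)

Put $\delta_k=\hat\theta^{(k)}-\theta$ and $b_k=B_kA_kT_km$. The update (2.3) reads

$$\delta_k=(I-\Pi_k)\delta_{k+1}+\Pi_k(x_k+b_k+e_k),$$

where

$$e_k=(B_kA_k-I)(x_k-\delta_{k+1})-B_k(\hat A_k-A_k)\delta_{k+1}+B_k\zeta_k .$$

Let $Q_i=\Pi_i-\Pi_{i-1}$. Since the spaces $S_i$ are nested, induction gives

$$\delta_k=\sum_{i=k+1}^{k_0}Q_i(x_i+b_i+e_i)+\Pi_k(x_k+b_k+e_k).\tag{5.7}$$

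The projections in (5.7) are mutually orthogonal. We treat the three kinds of terms in turn.

*The terms $x_i$.* Their sum is $x_{k_0}+\sum_{i=k}^{k_0-1}\Pi_i(x_i-x_{i+1})$. By Lemma 3(b), its norm is at most $C\eta$.

*The terms $b_i$.* We have $\langle b_k,u\rangle=L_k(m,B_ku)$ and $\|B_k\|_{\rm op}\le C$. So Lemma 3(a) gives $\|b_k\|\le Ca_k$. Define a nonnegative operator $\Gamma_k$ on $S_k$ by

$$\langle\Gamma_ku,u\rangle=\sum_{i=0}^k(i+1)^2a_i^2\|P_iMB_ku\|_{L_2}^2 .$$

Lemma 3(a), Cauchy–Schwarz and (5.3) give

$$\langle b_k,u\rangle^2\le C\langle\Gamma_ku,u\rangle\quad(u\in S_k),\qquad\operatorname{tr}\Gamma_k\le C(k+1)^2a_k^2 .\tag{5.8}$$

Let $k\ge1$ and condition on $S_k$ and $B_k$. For a unit vector $u\in S_k$ and $w=B_ku$, the statistic $U_i[w(z)w(z')]$ has mean $\|P_iMw\|_{L_2}^2$. By (5.2),

$$I_i[w(z)^2w(z')^2]=\int\{P_iM(w^2)\}^2\le C.$$

Lemma 1 now shows that Lemma 2(b) applies to $\hat G_{ki}$ when $C_0$ is large enough. With Lemma 4, we obtain

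$$E\|\hat\Gamma_k-\Gamma_k\|_{\rm op}\le C\eta^2\pi_k^{-1}\sqrt{r_k/J}.\tag{5.9}$$

If $u$ is a unit vector in the range of $Q_k$, the choice of $S_{k-1}$ and Weyl's inequality give

$$\langle\Gamma_ku,u\rangle\le\frac{\operatorname{tr}\Gamma_k}{r_{k-1}+1}+2\|\hat\Gamma_k-\Gamma_k\|_{\rm op}.$$

Together with (5.8) and (5.9), this yields

$$E\|Q_kb_k\|^2\le C\eta^2\Big\{(k+1)^22^{-k(\sigma-2\beta)}+\pi_k^{-1}\sqrt{r_k/J}\Big\}.$$

The last term in braces is bounded for $k=k_0$. For $k<k_0$ it is at most $C(k+1)^22^{-k(d-\sigma)/2}$, because $J\ge2^{kd}$. Therefore

$$\sum_{k=1}^{k_0}E\|Q_kb_k\|^2\le C\eta^2 .$$

*The terms $e_i$.* Put $s_k=\sum_{i=k}^{k_0}E\|\Pi_ie_i\|^2$. By (5.7) and the bounds just proved,

$$E\|\delta_k\|^2\le C(a_k^2+s_k).\tag{5.10}$$

The three objects $(\delta_{k+1},S_k)$, $B_k$ and $(\hat A_k,\zeta_k)$ are independent. Apply Lemma 2(a) and (5.5) conditionally. For the term $\Pi_kB_k\zeta_k$, sum over an orthonormal basis of $S_k$. We get

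$$E\|\Pi_ke_k\|^2\le C\pi_k^{-2}\tau_k^2\big(\eta^2+E\|\delta_{k+1}\|^2+r_k/J\big).$$

Since $\|\delta_{k_0+1}\|=\|\theta\|\le C$, Lemma 4 gives $s_{k_0}\le C\eta^2$. For $k<k_0$, use (5.10), the bound $\tau_k^2\le C2^{-kd}\min(1,J\eta^2)$, and $2\beta<\sigma$. This gives

$$s_k+\eta^2\le\big\{1+C(k+1)^42^{-k(d-\sigma)}\big\}(s_{k+1}+\eta^2).$$

The product of these factors over all $k\ge0$ is finite. Hence $s_0\le C\eta^2$, and (5.10) gives $E\|\delta_0\|^2\le C\eta^2$. Summing over the windows, each of volume $h^d$, completes the proof. ∎

### Proof of Theorem 1(ii)

Now (5.6) gives $\tau_0^2\le C\eta^2$. The mean $A^j$ of $\hat A^j$ represents the form $\int uvf_jP_0\bar f$, so its spectrum lies in $[\kappa^{-2},\kappa^2]$. By Lemma 1, each of the boundedly many entries of $\hat A^j$ has variance at most $C\tau_0^2$.

Condition on $\hat\theta^{(0)}$, and let $u$ be a polynomial of unit norm. Since $m$ is constant on the cells of level $0$, the mean of $(\hat y^j-A^j\theta_j,u)$ is

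$$\int uf_j\{\rho_jP_0\bar f-P_0M(\rho-\delta_0)\}=O(\eta+\|\delta_0\|).$$

By Lemma 1, its variance is at most $C\tau_0^2(1+\|\delta_0\|^2)$. Finally,

$$\tilde m_2^j-\theta_j=\psi(\hat A^j)(\hat y^j-A^j\theta_j)+\{\psi(\hat A^j)A^j-I\}\theta_j .$$

By part (i) and Lemma 2(a), both terms have mean squared norm at most $C\eta^2$. ∎

### Proof of Theorems 2 and 3: upper bounds

For Theorem 3, take the smallest $\eta$ allowed in each part of Theorem 1.

For Theorem 2, condition on the curves and add $E\int\bar m_2^2\le1/J$. In part (i), take $\eta^2$ to be the largest of the three terms. The middle condition of (3.3) then follows from the last one and $J\eta^2\ge1$. In part (ii), take $\eta$ as for Theorem 3(ii). ∎

### Proof of Theorems 2 and 3: lower bounds

We return to the original units and take standard Gaussian errors.

*The individual curves.* For $\eta\in(0,1]$, take the windows $W$ of Section 2. Fix a nonzero smooth bump with values in $[0,1]$, supported in the central cube of side $1/2$ of the unit cube. On each window, let $b(t)$ be $c_0$ times the rescaled bump. Put $a=c_1\eta$ and

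$$m_2^j(t)=-a\,\omega_{jW}\,b(t)\quad(t\in W),\qquad\omega_{jW}\in\{-1,0,1\}.$$

Here $c_0,c_1\le1$ are small constants, so that $m_2^j\in\Sigma(\gamma)$.

Suppose that two laws of the data have opposite nonzero values of $\omega_{jW}$, and total variation distance at most $1/2$. For any estimate of $m_2^j$, the two risks on $W$ then sum to at least

$$a^2\int_Wb^2\ge c\eta^2h^d.\tag{5.11}$$

Group the individuals in couples, leaving one out if $J$ is odd.

*The term $n^{-2/(2+q)}$.* Take $m_1=0$ and $f_j=1$. For Theorem 2, let the $\omega_{jW}$ be independent random signs. For Theorem 3, use an independent random sign for each couple and window, give the two members opposite values, and give the unpaired individual zero. Changing one of the independent signs costs a Kullback–Leibler divergence of at most $Cn\eta^{2+q}$. Take $\eta=cn^{-1/(2+q)}$, average (5.11) over the signs, and sum over $W$. This proves the bound for both risks.

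*The term $1/J$.* Take $f_j=1$ and $m_1+m_2^j=X_j/2$, where the $X_j$ are independent signs with common mean $2m_1=\pm c/\sqrt J$. Even if the $X_j$ are revealed, the two hypotheses have divergence at most $Cc^2$. Any estimate $\check m_2^j$ gives the estimate $X_j/2-\check m_2^j$ of $m_1$, with the same squared error. So its risk, averaged over the two hypotheses, is at least a constant times $1/J$.

*Confounded designs.* Put $\ell=\eta^{1/\beta}$ and suppose for now that

$$\ell\le h/8,\qquad N(4\ell)^d\le1/2.\tag{5.12}$$

Let $\chi_\alpha$ be the tensor product tent functions on the grid $\ell\mathbb Z^d$. They form a partition of unity. Keep those that are positive somewhere on the support of $b$. Each of these vanishes outside a single window. Put

$$\Lambda=\sum_\alpha\lambda_\alpha\chi_\alpha,\qquad m_1=a\Lambda,$$

where the $\lambda_\alpha$ are independent and uniform on $[-1,1]$. Since $|\Lambda|\le1$ and $\Lambda$ has Lipschitz constant $C/\ell$, we have $m_1\in\Sigma(\beta)$ for small $c_1$.

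Let $D=\lceil p\rceil$. We claim that, for small $c_0$ and each $t$, there is an odd polynomial $w_t$ with $|w_t|\le1-\kappa^{-1}$ on $[-1,1]$ such that

$$E\big[\{1+w_t(\Lambda)\}(\Lambda-b)^i\big]=E\big[\{1-w_t(\Lambda)\}(\Lambda+b)^i\big],\qquad0\le i\le D,\tag{5.13}$$

where $\Lambda=\Lambda(t)$ and $b=b(t)$.

If $b=0$, take $w_t=0$. Otherwise $\Lambda$ is a convex combination of at most $2^d$ independent uniform variables. By compactness of the set of weights, its moment matrix of order $D$ is uniformly positive definite. For $w_t$ of degree at most $D$, (5.13) is the linear system

$$E\big[w_t(\Lambda)\{(\Lambda-b)^i+(\Lambda+b)^i\}\big]=E\big[(\Lambda+b)^i-(\Lambda-b)^i\big].$$

Its matrix is twice the moment matrix plus $O(c_0)$, and its right side is $O(c_0)$. So it has a unique solution, which is $O(c_0)$ and measurable in $t$. By the symmetry of $\Lambda$, the polynomial $-w_t(-x)$ is also a solution. Hence $w_t$ is odd, and the claim is proved.

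Now put

$$f_j(t)=1+\xi_{jW}\,w_t(\Lambda(t))\quad(t\in W),$$

where $\xi_{jW}\in\{-1,0,1\}$ takes opposite values within each couple and is zero for the unpaired individual. Then (2.2) holds and $\sum_jf_j=J$. Let $\mathbb P_{\xi,\omega}$ be the law of the data after integrating out $\lambda$.

**Lemma 5.** *Assume (5.12). Fix a window $W$ and a union $\mathcal A$ of couples, with $\omega_{jW}=\xi_{jW}\ne0$ for $j\in\mathcal A$. Obtain $(\xi',\omega')$ by changing the signs of these entries, and put $Z=n|\mathcal A|h^dN\ell^d$. Then*

$$\mathrm{TV}(\mathbb P_{\xi,\omega},\mathbb P_{\xi',\omega'})\le C(Z+Na^{D+1}).\tag{5.14}$$

*If also $\xi_{jW}=0$ for all $j\notin\mathcal A$, then*

$$\mathrm{TV}(\mathbb P_{\xi,\omega},\mathbb P_{\xi',\omega'})\le C(a\sqrt Z+Na^{D+1}).\tag{5.15}$$

*Proof.* Condition on the pooled times and on which of them belong to $\mathcal A$. Since $\sum_{j\in\mathcal A}f_j=|\mathcal A|$ and $\sum_jf_j=J$, this information is independent of $\lambda$ and has the same law under both hypotheses.

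Call a time a *root* if it lies in $W$ and belongs to $\mathcal A$. Join two times if some retained $\chi_\alpha$ is positive at both. The marks $(j,y)$ in different connected components are conditionally independent. A component without a root has the same law under both hypotheses.

At an isolated root $t$, the mark has density

$$|\mathcal A|^{-1}E\big[\{1+\xi_{jW}w_t(\Lambda)\}\,\phi\big(y-a(\Lambda-\xi_{jW}b)\big)\big],\qquad j\in\mathcal A,$$

where $\phi$ is the standard normal density. Expand $\phi(y-x)$ in $x$ to order $D$. The remainder has $L_1$ norm at most $C|x|^{D+1}$. By (5.13), the polynomial terms do not change with the sign of $\xi_{jW}$. So each isolated root contributes at most $Ca^{D+1}$ to the distance. Their expected number is at most $N$.

Let $X$ be the number of times in the remaining components, those with a root and at least two points. Then $X$ is at most twice the number of self-avoiding paths of positive length that start at a root. The Mecke formula and (5.12) give

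$$EX\le2n|\mathcal A|h^d\sum_{k\ge1}\{N(4\ell)^d\}^k\le CZ .$$

These components contribute at most $P(X>0)\le EX$, which proves (5.14).

For (5.15), replace the $X$ responses by pure noise under each hypothesis, keeping the labels $j$. Given $\lambda$ and the labels, each Gaussian mean changes by at most $2a$. So each conditional law changes by at most $Ca\sqrt X$ in total variation.

The two modified laws of these $X$ marks coincide. Indeed, all these times lie in $W$, the labels outside $\mathcal A$ are uniform, and the substitution $\lambda\mapsto-\lambda$ exchanges the two laws of the labels in $\mathcal A$, because $w_t$ is odd. Since $E\sqrt X\le C\sqrt Z$, (5.15) follows. ∎

*Conclusion.* We use three priors for $\xi$. In each, the signs are uniform and independent between windows.

| Prior for $\xi$ on a window | $\mathcal A$ | Bound used | Definition of $\eta_*$ |
|---|---|---|---|
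| (A) independent signs for the couples | any one couple | (5.14) | $n^2J\eta_*^{p+q}=1$ |
| (B) one sign shared by all couples | all couples | (5.15) | $n^2J^2\eta_*^{2+p+q}=1$ |
| (C) one sign for the first couple, zero elsewhere | the first couple | (5.15) | $n^2J\eta_*^{2+p+q}=1$ |

In each case we seek a lower bound $c\eta_*^2$. We may assume $n\eta_*^{2+q}\ge1$, since otherwise the term $n^{-2/(2+q)}$ already supplies it. Each of the three equations then implies $N\eta_*^p\le1$. As $\eta_*<1$ and $J\ge2$, it follows that $p>2+q$.

Take $\eta=c_2\eta_*$ with $c_2$ small. Then

$$Na^{D+1}\le N\ell^d\le c_2^p,\qquad(\ell/h)^d\le2^d\eta^{p-q}\le2^dc_2^2,$$

so (5.12) holds. Also $Z\le2c_2^{p+q}$ in case (A), and $a^2Z\le2c_2^{2+p+q}$ in cases (B) and (C). Thus the distance in Lemma 5 is at most $1/2$.

For Theorem 3, take $\omega=\xi$, so that the curves sum to zero. The sign change in Lemma 5 preserves each prior. Average (5.11) over the prior and sum over $W$. The Bayes risk is then at least $c\eta_*^2$ for every paired individual in cases (A) and (B), and for the first individual in case (C). Cases (A) and (B) give the two remaining terms in part (i), and case (C) gives the remaining term in part (ii).

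For Theorem 2, use (A) and (C), and let the $\omega_{jW}$ be independent random signs, independent of $(\xi,\lambda)$. For each fixed $(\xi,\lambda)$, the individual curves are then independent, identically distributed, centred, and independent of the times, as required. For a given window and couple $\mathcal A$, the event that $\omega_{jW}=\xi_{jW}$ for both members has probability $1/4$. The sign change is a measure-preserving involution of this event. Averaging (5.11) over it loses only a factor $4$. So (A) gives the last term in part (i), and (C) gives the last term in part (ii). ∎
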